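\documentclass[11pt]{article}
\usepackage{a4wide,amsthm,amsmath,amssymb,tikz}
\usepackage[utf8]{inputenc}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\petersen}[3]{%
\begin{tikzpicture}[scale=0.95,every node/.style={inner sep=1.5pt}]
\foreach \i in {0,...,5}{\node (z\i) at (60*\i:2) {$z_{\i}$};}
\node (r) at (0,0) {$r$};
\node (a) at (90:1) {$a$};
\node (b) at (330:1) {$b$};
\node (c) at (210:1) {$c$};
\foreach \x/\y in {r/a,a/z0,z2/z3,z3/z4,#3}{\draw[gray!50] (\x)--(\y);}
\foreach \x/\y in {#2}{\draw[thick,dotted] (\x)--(\y);}
\foreach \x/\y in {#1}{\draw[ultra thick] (\x)--(\y);}
\end{tikzpicture}}

\title{Short proofs for price-induced minmax matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller puts prices on the vertices of a graph. Every edge whose endpoints cost more than $1$ together is evicted, and an adversary picks a maximal matching among the other edges. The competitive ratio compares the size that the seller can guarantee with the matching number $\nu$ of the original graph. D\"urr, Mari and Schmidt-Kraepelin used an integer programming solver to show that the Petersen graph has ratio $3/5$, and they stated a lower bound of $1/2+2/n$ for graphs on $n$ vertices.

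We give a short proof of the upper bound that needs no computer. For the lower bound, a single perturbation argument shows that the seller can guarantee $\lfloor\nu/2\rfloor+1$ edges whenever $\nu\geq1$, with prices computable in polynomial time. This is the guarantee that the original argument establishes; the bound $1/2+2/n$ has counterexamples with $\nu=1,3,5$. By an additional argument we prove that it holds for every other positive value of $\nu$.
\end{abstract}

\section{Introduction}

Consider a market in which every buyer wants one particular pair of items and has a budget of~$1$. There is one copy of each item. The seller knows the pairs and posts item prices once and for all. The buyers then show up in the worst possible order, and each takes the desired pair if it is affordable and still available. How many sales can the seller secure?

We follow the terminology of D\"urr, Mari and Schmidt-Kraepelin \cite{DMS}. Items and buyers are the vertices and edges of a simple graph $G=(V,E)$ with $n$ vertices. We assume throughout that $E\neq\emptyset$. Under prices $p$, an edge $uv$ \emph{costs} $p(u)+p(v)$. It is \emph{kept} if it costs at most $1$, and \emph{evicted} otherwise. The kept edges form a spanning subgraph $G_p$, and the possible outcomes of the sale are the maximal matchings of $G_p$. A smallest maximal matching is called a \emph{minmax} matching, and we write $\mu(\cdot)$ for its size. If $\nu$ is the size of a maximum matching in $G$, then the \emph{competitive ratio} of $G$ is $\max_p\mu(G_p)/\nu$.

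The main result stated in \cite{DMS} is that the Petersen graph has competitive ratio $3/5$, and that every graph has competitive ratio at least $1/2+2/n$. The second statement needs a correction, since for the Petersen graph it would give $7/10$. Its proof produces prices with $\mu(G_p)>\nu/2$ and infers $\mu(G_p)\geq\nu/2+1$, a step that is valid only for even $\nu$. This note is organized as follows.
\begin{itemize}
\item Section~\ref{sec:prices} contains two short lemmas on changing prices. They are our only tools, and no characterization of the possible graphs $G_p$ is needed.
\item Section~\ref{sec:upper} proves by hand that the Petersen graph has ratio $3/5$.
\item Section~\ref{sec:lower} obtains prices with $\mu(G_p)\geq\lfloor\nu/2\rfloor+1$, which completes the new proof of the two bounds established in \cite{DMS}. It then goes further and closes the gap for odd $\nu\geq7$. Thus the bound $1/2+2/n$ holds whenever $\nu\notin\{1,3,5\}$, and each of these three exceptions is necessary.
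\end{itemize}

\subsection*{Related Work}

\paragraph{Posted-price Mechanisms}
Item prices for sequential buyers with random valuations were studied by Feldman et al.\ \cite{FGL} and by Correa et al.\ \cite{Cor}. The latter placed the worst ratio of the present problem in $[1/2,2/3]$. The prices in our lower bound form a fractional vertex cover with as few tight edges as possible. Choosing a solution with few tight constraints is a standard device in linear programming, and B\'erczi et al.\ \cite[Lemma~6]{BBS} apply it to dynamic pricing in bipartite markets.

\paragraph{Minmax Matchings}
The only earlier proofs of the two bounds that we know of are those in \cite{DMS}. There, the upper bound rests on the infeasibility of an integer program with 250 variables and 431 constraints. The lower bound comes from an algorithm that repeatedly computes a minmax matching and evicts the edges spanned by its vertices. That prices can realize these \emph{refinements} is shown through alternating walks, ordered partitions and a labeling of the edges. The idea of evicting the edges spanned by a small maximal matching is theirs, and the perturbation in our Lemma~\ref{lem:cover} is a numerical form of one refinement. Applying it to extremal prices removes the need for both the algorithm and the characterizations. It also avoids computing minmax matchings, which is NP-hard \cite{YG}, and answers the question in \cite[Section~4]{DMS} of whether prices with their guarantee can be found in polynomial time.

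\section{Changing prices}\label{sec:prices}

A vertex set \emph{spans} an edge if it contains both endpoints. A matching $M$ of kept edges is maximal in $G_p$ exactly when the unmatched vertices span no kept edge, that is, when its vertex set $V(M)$ is a vertex cover of $G_p$.

The first lemma serves the upper bound. It is the folklore fact that deleting a vertex cannot increase $\mu$, phrased for prices. Here we allow negative prices, which only makes the upper bound stronger.

\begin{lemma}\label{lem:isolated}
Suppose that $G$ has no isolated vertex. For all real prices $p$ there are real prices $q$ such that $G_q$ has no isolated vertex and $\mu(G_p)\leq\mu(G_q)$.
\end{lemma}
\begin{proof}
If $u$ is isolated in $G_p$, lower its price until it has a kept edge, and call the new prices $q$. No edge is lost, and all new edges contain $u$. Let $M$ be a minmax matching of $G_q$. If $M$ avoids $u$, it is a maximal matching of $G_p$. If $uv\in M$, then every edge of $G_p$ that can be added to $M\setminus\{uv\}$ contains $v$, so adding at most one edge makes this matching maximal in $G_p$. Hence $\mu(G_p)\leq\mu(G_q)$. Repeat while there is an isolated vertex.
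\end{proof}

The second lemma serves the lower bound. Fix a matching $M^*$ of $G$. Prices $p:V\to(0,1)$ are \emph{admissible} if every edge costs at least $1$ and every edge of $M^*$ costs exactly $1$. For example, the constant prices $1/2$ are admissible. Admissible prices are \emph{sparsest} if no admissible prices keep fewer edges.

\begin{lemma}\label{lem:cover}
Let $p$ be sparsest, and let $B$ be a vertex cover of $G_p$. If $B$ spans a kept edge, then it spans an edge of $M^*$.
\end{lemma}
\begin{proof}
Otherwise $B$ contains exactly one endpoint of each edge of $M^*$. Raise the prices in $B$ by $\epsilon$ and lower all others by $\epsilon$, where $\epsilon>0$ is so small that prices stay in $(0,1)$ and evicted edges stay evicted. The edges of $M^*$ still cost $1$, and no kept edge gets cheaper, as it has an endpoint in $B$. So the new prices are admissible. But they also evict the kept edge spanned by $B$, contradicting the choice of $p$.
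\end{proof}

\section{Upper bound}\label{sec:upper}

Seen from any vertex $r$, the Petersen graph consists of $r$, its neighbors $a,b,c$, a hexagon $z_0z_1\cdots z_5$ with indices modulo $6$, and the six edges
\[
az_0,\ az_3,\qquad bz_1,\ bz_4,\qquad cz_2,\ cz_5.
\]
We may rotate or reflect the numbering of the hexagon, renaming $a,b,c$ accordingly.

\begin{proposition}\label{prop:upper}
Let $G$ be the Petersen graph. Then $\mu(G_p)\leq3$ for all real prices $p$. Moreover $\mu(G)=3$, and the competitive ratio of $G$ is $3/5$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:isolated} we may assume that every vertex has a kept edge. Its edge to a cheapest neighbor is then kept. We let $r$ be a cheapest vertex of $G$, so that $ra$, $rb$ and $rc$ are kept.

If two opposite edges of the hexagon are kept, say $z_1z_2$ and $z_4z_5$, then together with $ra$ they form a maximal matching, because $\{b,c,z_0,z_3\}$ is independent. So assume that no two opposite edges are kept. Then a hexagon edge that costs at least as much as its opposite is evicted. With $d_i=p(z_i)-p(z_{i+3})$, this says that
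\[
z_iz_{i+1}\text{ is evicted whenever }d_i+d_{i+1}\geq0.
\]
Rotate the hexagon so that $d_0$ is the largest $d_i$. As $d_{i+3}=-d_i$, we have $d_0\geq|d_i|$ for all $i$. The reflection $z_i\mapsto z_{-i}$ preserves $d_0$ and negates $d_1+d_2$, so we may also assume $d_1+d_2\geq0$. Now all three edges of the path $z_5z_0z_1z_2$ are evicted. Hence the remaining edges at $z_0$ and $z_1$, namely $az_0$ and $bz_1$, are kept. So is $az_3$, since $d_0\geq0$. There are three cases, shown in Figure~\ref{fig:cases}.
\begin{itemize}
\item If $cz_5$ is kept, take $\{az_3,bz_1,cz_5\}$. The unmatched vertices $r,z_0,z_2,z_4$ are independent.
\item If $bz_4$ is kept, take $\{az_3,bz_4,rc\}$. The unmatched vertices induce the evicted path $z_5z_0z_1z_2$.
\item If both are evicted, then $z_4z_5$, the last edge at $z_5$, is kept. Comparing $bz_1$ with $bz_4$ gives $d_1<0$, and therefore $d_2>0$. Thus $cz_2$ costs more than $cz_5$ and is evicted. Take $\{az_3,z_4z_5,rb\}$. The unmatched vertices induce the evicted path $z_0z_1z_2c$.
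\end{itemize}
In every case we have found a maximal matching of $G_p$ with three edges.

Finally, each of the $15$ edges of $G$ meets only four others, so $\mu(G)\geq3$. The constant prices $1/2$ keep all edges, and hence $\max_p\mu(G_p)=\mu(G)=3$. The matching $\{ra,bz_1,cz_2,z_3z_4,z_5z_0\}$ shows that $\nu=5$.
\end{proof}

\begin{figure}[ht]
\centering
\petersen{a/z3,b/z1,c/z5}{z5/z0,z0/z1,z1/z2}{r/b,r/c,b/z4,c/z2,z4/z5}
\hspace{1em}
\petersen{a/z3,b/z4,r/c}{z5/z0,z0/z1,z1/z2}{r/b,b/z1,c/z2,c/z5,z4/z5}
\hspace{1em}
\petersen{a/z3,z4/z5,r/b}{z5/z0,z0/z1,z1/z2,b/z4,c/z2,c/z5}{r/c,b/z1}
\caption{The three cases in the proof of Proposition~\ref{prop:upper}. Thick edges form the matching, and dotted edges are known to be evicted.}
\label{fig:cases}
\end{figure}

\section{Lower bound}\label{sec:lower}

In this section $M^*$ is a maximum matching of $G$, and all prices lie in $[0,1]$.

\begin{proposition}\label{prop:lower}
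Every graph with $\nu\geq1$ has prices $p:V\to(0,1)$ with $\mu(G_p)\geq\lfloor\nu/2\rfloor+1$. Such prices can be computed in polynomial time.
\end{proposition}
\begin{proof}
Let $p$ be sparsest and let $M$ be a maximal matching of $G_p$. Then $V(M)$ is a vertex cover of $G_p$, so it contains an endpoint of every edge of $M^*$. In particular $M\neq\emptyset$, and by Lemma~\ref{lem:cover} the set $V(M)$ contains both endpoints of some edge of $M^*$. Hence $2|M|\geq\nu+1$, as claimed.

To compute $p$, relax the range $(0,1)$ to $[0,1]$ in the definition of admissibility. For each edge, maximize its cost over this polytope by linear programming. The average of these $|E|$ solutions and the constant prices $1/2$ is admissible. It evicts every edge that any admissible prices evict, so it is sparsest.
\end{proof}

This recovers the guarantee of the refinement algorithm of \cite{DMS}. The next proposition is not needed for that purpose. It supplies the additional edge that is claimed there for odd $\nu$, but that their argument does not provide. We use the following observation: a convex combination, with positive weights, of two admissible price vectors is admissible and keeps only edges kept by both. So if one of the two is sparsest, then so is the combination.

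\begin{proposition}\label{prop:odd}
If $\nu=2k-1$ for an integer $k\geq4$, then there are prices $p:V\to[0,1]$ with $\mu(G_p)\geq k+1$.
\end{proposition}
\begin{proof}
Suppose not. For any prices that keep $M^*$, a minmax matching touches all $2k-1$ edges of $M^*$, and so has exactly $k$ edges. It therefore matches both endpoints of at most one edge of $M^*$, which we call its \emph{doubled} edge. We apply this to three price vectors in turn. In a subgraph, admissibility refers to the edges of $M^*$ that it contains.

\emph{First prices.} Give price $1/2$ to $V(M^*)$ and price $1$ to all other vertices. A minmax matching $M_1$ has all its $2k$ vertices in $V(M^*)$, so it has a doubled edge $uv$. Let $H$ be the subgraph of $G$ induced by $V(M^*)\setminus\{u,v\}$. The set $A=V(M_1)\setminus\{u,v\}$ is a vertex cover of $H$ that spans no edge of $M^*$.

From now on $u$ has price $0$, all other vertices outside $H$ have price $1$, and the prices in $H$ lie in $(0,1)$. The kept edges not in $H$ are then exactly the edges at $u$. Every maximal matching uses one of them, since $uv$ is the only kept edge at $v$.

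\emph{Second prices.} Give $H$ sparsest prices. By Lemma~\ref{lem:cover}, its kept edges form a bipartite graph with sides $A$ and $V(H)\setminus A$. A minmax matching $M_2$ consists of one edge at $u$ and $k-1$ edges between these sides. So on at least one side, the set $T$ of matched vertices has size exactly $k-1$. Let $T'$ be the set of their partners in $M^*$, and put
\[
W_1=T\cup T',\qquad W_2=V(H)\setminus W_1.
\]
Each $W_i$ is the union of $k-1$ edges of $M^*$. A kept edge from a vertex $w\in T'$ to $W_2$ ends on the side of $T$ but outside $T$, hence at an unmatched vertex. By maximality $w$ is matched, and so it lies on the doubled edge of $M_2$. Thus there is at most one such vertex $w$.

\emph{Third prices.} We make two changes, both so small that evicted edges stay evicted and the prices in $H$ stay in $(0,1)$. First, raise the prices in $T$ and lower those in $T'$ by the same positive amount. This evicts all edges from $T$ to $W_2$. The prices remain admissible on $H[W_1]$ and on $H[W_2]$, because every kept edge inside $W_1$ joins $T$ to $T'$. Second, on each $W_i$, move the prices slightly along the segment towards sparsest prices of $H[W_i]$. By the observation above, they are now sparsest on both subgraphs. Moreover, $M^*$ is still kept, and every kept edge leaving $W_1$ or $W_2$ contains $u$ or, if it exists, $w$.

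Let $M_3$ be a minmax matching for these prices, and choose a set $W_i$ that spans no doubled edge of $M_3$. By Lemma~\ref{lem:cover} applied to $H[W_i]$, the $k-1$ matched vertices in $W_i$ span no kept edge. Hence $k-1\geq3$ edges of $M_3$ leave $W_i$. They are disjoint and each contains $u$ or $w$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:ratio}
Let $G$ be a graph with $n$ vertices and $\nu\geq1$. Its competitive ratio is at least $1/2+1/n$. If $\nu\notin\{1,3,5\}$ or $n\geq20$, then it is at least $1/2+2/n$.
\end{corollary}
\begin{proof}
Recall that $n\geq2\nu$. Proposition~\ref{prop:lower} gives a ratio of at least $1/2+1/(2\nu)$. This is always at least $1/2+1/n$, and it is at least $1/2+2/n$ if $\nu\leq5$ and $n\geq20$. For $\nu\notin\{1,3,5\}$, Propositions~\ref{prop:lower} and~\ref{prop:odd} give a ratio of at least $1/2+1/\nu\geq1/2+2/n$.
\end{proof}

None of the three exceptional values can be dropped. A single edge has $\nu=1$ and ratio $1<3/2$. Two disjoint triangles joined by an edge have $\nu=3$ and ratio at most $2/3<5/6$, as shown by Correa et al.\ \cite{Cor} (see also \cite[Figure~1]{DMS}). The Petersen graph has $\nu=5$ and ratio $3/5<7/10$.

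\section{Final remarks}

Both proofs work with the prices themselves rather than with a description of the edge sets that prices can keep. For the upper bound, this lets us compare opposite edges of a hexagon. For the lower bound, requiring every edge to cost at least $1$ turns an eviction into an arbitrarily small perturbation.

The gap between $1/2$ and $3/5$ is not narrowed here, and we do not know whether some constant above $1/2$ can be guaranteed on all graphs. Also, our claim of polynomial running time covers only Proposition~\ref{prop:lower}, since the proof of Proposition~\ref{prop:odd} uses minmax matchings to choose the prices.

\end{document}
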